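\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\newcommand{\ve}[1]{{\boldsymbol {#1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof for random matching in 2D]
{A short proof of the sharp upper bound for random matching in 2D
with non-constant densities}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  We study the quadratic matching problem for $N$ independent points
  drawn from a positive density on the unit square. For Lipschitz
  densities, Benedetto and Caglioti \cite{BC} showed that the mean
  squared Wasserstein distance is asymptotically at most
  $\log N/(4\pi N)$ between the sample and its law, and at most
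  $\log N/(2\pi N)$ between two samples. Their proof is a reduction to
  the theorem of Ambrosio et al.\ \cite{AST} on the uniform density.

  We give a short direct proof, valid for every positive continuous
  density, which does not assume the uniform case. The sample is
  replaced by a histogram, the error of the linearization is controlled
  by one mixed moment, and the constant comes from counting lattice
  points in a quarter of a disc. No heat kernel estimate, elliptic
  regularity or concentration inequality is needed.
\end{abstract}

\maketitle

\section{Introduction}
\label{sez:intro}

Let $\mu(\de\ve x)=\rho(\ve x)\de\ve x$ be a probability measure on
$Q=[0,1]^2$, and let $\ve x_1,\dots,\ve x_N$, $\ve y_1,\dots,\ve y_N$ be
independent points with law $\mu$. The quadratic cost of matching the
two samples is
$$C_N=\min_{\pi}\sum_{i=1}^N|\ve x_i-\ve y_{\pi_i}|^2,$$
where $\pi$ runs over the permutations of $\{1,\dots,N\}$. For two
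probability measures, the squared Wasserstein distance
$W_2^2(\nu_1,\nu_2)$ is the least value of
$\int|\ve x-\ve y|^2J(\de\ve x,\de\ve y)$ among the measures $J$ with
marginals $\nu_1$ and $\nu_2$. By Birkhoff's theorem,
\begin{equation}
  \label{eq:birkhoff}
  C_N=NW_2^2(X^N,Y^N),\qquad
  X^N=\frac1N\sum_{i=1}^N\delta_{\ve x_i},\quad
  Y^N=\frac1N\sum_{i=1}^N\delta_{\ve y_i}.
\end{equation}

For $\rho=1$, the order of magnitude of the cost was found in
\cite{AKT}. Caracciolo et al.\ \cite{CLPS} predicted the exact behavior
\begin{equation}
  \label{eq:asint}
  \E[C_N]\sim\frac{\log N}{2\pi},\qquad
  \E[W_2^2(X^N,\mu)]\sim\frac{\log N}{4\pi N},
\end{equation}
where $\sim$ means that the ratio tends to $1$, and Ambrosio et al.\
\cite{AST} proved it. For the upper bound they smooth $X^N$ with the heat
semigroup, solve a Poisson equation, and control the nonlinear terms by an
$L^4$ estimate on the gradient of the solution, based on the Riesz
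transform. The simplified proof in \cite{AG} uses instead a uniform bound
on the Hessian, obtained from estimates on the derivatives of the heat
kernel and from Bernstein's inequality. A smaller error term on the torus
is given in \cite{GHO}. Short Fourier or spectral proofs of upper bounds
are also known \cite{BL,Di,Bo}, but they do not give the constants in
\eqref{eq:asint}.

Benedetto and Caglioti conjectured that \eqref{eq:asint} holds for every
smooth positive $\rho$, and proved the two upper bounds for positive
Lipschitz $\rho$ \cite[Theorem 1]{BC}. They cut $Q$ into small squares,
flatten the density in each of them with a Knothe map, and apply
\cite{AST}. The full conjecture was proved in \cite{AGT}, for H\"older
densities on Lipschitz domains, again by reduction to the uniform case.
For smooth densities, the recent preprint \cite{Xu} also identifies the
next term of the expansion, using heat smoothing and Hessian bounds.

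\vskip.3cm
In this paper we prove the theorem of \cite{BC} directly, for all positive
continuous densities, without using any earlier result on random matching.
We do not treat the lower bounds.

In Section \ref{sez:lineare} we introduce the linearized problem and state
the textbook facts we use. Section \ref{sez:stima} contains the theorem and
its proof. The general scheme (regularize, solve the linearized equation,
transport along the linear interpolation) is that of \cite{AST}. The
simplification comes from one observation: in expectation, the error of
the linearization is at each point a small multiple of the linearized
energy density itself. Therefore we need no information on the Green
function except its total energy, which is bounded by a sum of inverse
eigenvalues. At that stage a non-constant density is no harder than a
constant one.

\vskip.3cm
Other exponents and dimensions are outside our scope. On the
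two-dimensional torus, the leading constant for every exponent $p\ge1$ is
determined in the preprint \cite{AGGT}. For uniform points in a cube of
dimension $d\ge3$, the convergence of the rescaled cost is proved in
\cite{GT}. For the segment, see Remark \ref{rem:1d}.

\section{The linearized problem}
\label{sez:lineare}

From now on $\rho$ is continuous on $Q$ and $a=\min_Q\rho>0$. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the
norm of $L^2(\mu)$, both for functions and for vector fields.

\subsection{Eigenvalues}

The space $H^1(Q)$ is compactly embedded in $L^2(\mu)$. By the spectral
theorem there are an orthonormal basis $e_0=1,e_1,e_2,\dots$ of $L^2(\mu)$,
contained in $H^1(Q)$, and numbers
$0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ such that
$\langle\nabla e_j,\nabla f\rangle=\lambda_j\langle e_j,f\rangle$ for all
$f\in H^1(Q)$. The $\lambda_j$ are the Neumann eigenvalues of
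$-\rho^{-1}\nabla\cdot(\rho\nabla)$. We set
$$S_N=\sum_{j=1}^N\frac1{\lambda_j}.$$
If $h\in L^2(\mu)$ and $\int h\de\mu=0$, we call
$\psi=\sum_{j\ge1}\lambda_j^{-1}\langle h,e_j\rangle e_j\in H^1(Q)$ the
\emph{potential} of $h$. It depends linearly on $h$, and
\begin{equation}
  \label{eq:psi}
  \langle\nabla\psi,\nabla f\rangle=\langle h,f\rangle
  \ \text{ for } f\in H^1(Q),\qquad
  \|\nabla\psi\|^2=\sum_{j\ge1}\frac{\langle h,e_j\rangle^2}{\lambda_j}.
\end{equation}

The following formal argument serves only as motivation. The ansatz of
\cite{CLPS} replaces $W_2^2((1+h)\mu,\mu)$ by $\|\nabla\psi\|^2$. For the
empirical measure each mode $j\geq 1$ has variance $1/N$, so a cut-off at
$N$ modes gives $S_N/N$. Weyl's law $\lambda_j\sim4\pi j$, in which $\rho$
does not appear, then leads to \eqref{eq:asint}; see \cite{BCCDSS} for this
spectral point of view. We will show that $S_N/N$ is a true upper bound,
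up to a factor $1+o(1)$.

\subsection{Two facts on optimal transport}

The first is one half of the Benamou--Brenier formula \cite{BB}, in the
form given in \cite[Theorem 8.3.1]{AGS}. Let $(\mu_s)_{s\in[0,1]}$ be a
weakly continuous curve of probability measures on $Q$, and let $\ve v_s$
be a Borel vector field such that
$\frac{\de}{\de s}\int f\de\mu_s=\int\nabla f\cdot\ve v_s\de\mu_s$ on
$(0,1)$, in the sense of distributions, for all $f\in C_c^\infty(\R^2)$.
Then
\begin{equation}
  \label{eq:bb}
  W_2(\mu_0,\mu_1)\le
  \int_0^1\Big(\int|\ve v_s|^2\de\mu_s\Big)^{1/2}\de s.
\end{equation}
The second, needed only for two samples, is Brenier's theorem \cite{Br}:
for every probability measure $\nu$ on $Q$ there is a map $\ve T$ which
sends $\mu$ to $\nu$ and satisfies $\|\ve T-\mathrm{id}\|=W_2(\nu,\mu)$.

\section{Estimate from above}
\label{sez:stima}

\begin{theorem}
  \label{teo:stima}
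  If $\rho$ is a continuous and strictly positive probability density on
  $Q$, then
  \begin{equation}
    \label{eq:due}
    \limsup_{N\to\infty}\frac{2\pi}{\log N}\E[C_N]=
    \limsup_{N\to\infty}\frac{2\pi N}{\log N}\E[W_2^2(X^N,Y^N)]\le1
  \end{equation}
  and
  \begin{equation}
    \label{eq:uno}
    \limsup_{N\to\infty}\frac{4\pi N}{\log N}\E[W_2^2(X^N,\mu)]\le1.
  \end{equation}
\end{theorem}

The proof uses three lemmas. The first bounds the error of the
linearization, with no smallness assumption on $h$. It is a variant of
\cite[Proposition 2.3]{AST}. The zeros of $1+h$ are handled through the
integrability of $(1-s)^{-1/2}$, as in the known bound
$W_2\le2\|\nabla\psi\|$ of \cite{Pey,Le}.

\begin{lemma}
  \label{lemma:trasporto}
  Let $h\ge-1$ be a bounded Borel function with $\int h\de\mu=0$, and let
  $\psi$ be its potential. Then
  $$W_2((1+h)\mu,\mu)\le\|\nabla\psi\|+2\|h\nabla\psi\|.$$
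\end{lemma}

\begin{proof}
  Let $w_s=1+sh\ge1-s$. By \eqref{eq:psi}, we can apply \eqref{eq:bb} to
  $\mu_s=w_s\mu$ and $\ve v_s=\nabla\psi/w_s$, so the distance is at most
  $\int_0^1\|w_s^{-1/2}\nabla\psi\|\de s$. For $s<1$,
  $$\frac1{\sqrt{w_s}}=1+\frac{1-\sqrt{w_s}}{\sqrt{w_s}}
  \le1+\frac{|1-w_s|}{\sqrt{w_s}}\le1+\frac{|h|}{\sqrt{1-s}}.$$
  We conclude by the triangle inequality in $L^2(\mu)$, since
  $\int_0^1(1-s)^{-1/2}\de s=2$.
\end{proof}

The second lemma will separate the two factors in $h\nabla\psi$. The
expansion in its proof is standard and appears in \cite[Lemma 2.6]{AST},
where the diagonal term is estimated by the fourth moments of both
factors. We use instead the supremum of one factor, so that only the
second moment of the other is needed.

\begin{lemma}
  \label{lemma:momento}
  Let $(\ve A_i,B_i)\in\R^2\times\R$, $i=1,\dots,N$, be independent and
  identically distributed pairs, centered and square integrable. Set
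  $\ve A=\sum_i\ve A_i$ and $B=\sum_iB_i$. If $B_1^2\le\eta$ and
  $N\E[B_1^2]\le\eta$ for a constant $\eta$, then
  $$\E[|\ve A|^2B^2]\le4\eta\,\E[|\ve A|^2].$$
\end{lemma}

\begin{proof}
  In $\sum_{i,j,k,l}\E[\ve A_i\cdot\ve A_j\,B_kB_l]$, a term vanishes if
  some index occurs only once. Hence
  \begin{align*}
    \E[|\ve A|^2B^2]={}&N\E[|\ve A_1|^2B_1^2]\\
    &+N(N-1)\Big(\E[|\ve A_1|^2]\,\E[B_1^2]+2\,|\E[\ve A_1B_1]|^2\Big).
  \end{align*}
  By the Cauchy--Schwarz inequality this is at most
  $(\eta+3\eta)N\E[|\ve A_1|^2]$, and $N\E[|\ve A_1|^2]=\E[|\ve A|^2]$.
\end{proof}

The third lemma is one half of Weyl's law. We include the classical proof
by Neumann bracketing \cite[Chapter VI]{CH}.

\begin{lemma}
  \label{lemma:weyl}
  We have $\displaystyle\limsup_{N\to\infty}\frac{4\pi S_N}{\log N}\le1$.
\end{lemma}

\begin{proof}
  Fix $\theta>1$. By uniform continuity, we can divide $Q$ into $\ell^2$
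  squares $P$ of side $1/\ell$ such that
  $\max_P\rho\le\theta\min_P\rho$. On each $P$, the Neumann Laplacian has
  the usual basis of cosines, with eigenvalues $\pi^2\ell^2|\ve k|^2$,
  $\ve k\in\{0,1,\dots\}^2$. Given $j$, let $K$ be the set of those
  $\ve k$ for which $\pi^2\ell^2|\ve k|^2\le\theta\lambda_j$.

  We claim that $j<\ell^2\,\#K$. Otherwise, by counting dimensions, there
  is $f\ne0$ in the span of $e_0,\dots,e_j$ whose cosine coefficients with
  index in $K$ vanish on every $P$. Then, on each $P$ where
  $f\not\equiv0$,
  $$\int_P|\nabla f|^2\de\mu\ge\min_P\rho\int_P|\nabla f|^2\de\ve x
  >\theta\lambda_j\min_P\rho\int_Pf^2\de\ve x
  \ge\lambda_j\int_Pf^2\de\mu.$$
  Summing gives $\|\nabla f\|^2>\lambda_j\|f\|^2$, which is impossible in
  that span.

  The disjoint unit squares $\ve k+[0,1)^2$, $\ve k\in K$, lie in a quarter
  of a disc of radius $\sqrt{\theta\lambda_j}/(\pi\ell)+\sqrt2$. Comparing
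  areas,
  $$j<\ell^2\,\#K\le
  \frac1{4\pi}\Big(\sqrt{\theta\lambda_j}+\sqrt2\,\pi\ell\Big)^2.$$
  Since $\ell$ does not depend on $j$, we get
  $\limsup_j4\pi j/\lambda_j\le\theta$. The lemma follows because
  $\sum_{j\le N}1/j\sim\log N$ and $\theta>1$ is arbitrary.
\end{proof}

\vskip.3cm
We now regularize the sample. Partition $Q$ into $m^2$ squares $Q_k$ of
side $1/m$, where $m$ is such that
$$n:=aN/m^2\ge1.$$
Let $\chi_k$ be the indicator function of $Q_k$ and let $p_k=\mu(Q_k)$, so
that $Np_k\ge n$. We spread the mass of each point over its square,
proportionally to $\mu$. The result is the histogram
$$\mu^m=(1+h)\mu,\qquad h=\sum_{i=1}^Nh_i,\qquad
h_i=\frac1N\Big(\frac{\chi_k}{p_k}-1\Big)\ \text{ if }\ve x_i\in Q_k.$$
This measure is used in \cite{BC} with $m$ fixed, whereas our $m$ will be
almost $\sqrt N$. Since $X^N$ and $\mu^m$ give the same mass to every
$Q_k$, they can be coupled inside the squares, and
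\begin{equation}
  \label{eq:celle}
  W_2(X^N,\mu^m)\le\sqrt2/m.
\end{equation}

For $\ve x\in Q_k$ we have $h_i(\ve x)=(\chi_k(\ve x_i)-p_k)/(Np_k)$.
Therefore, at every $\ve x\in Q$,
\begin{equation}
  \label{eq:h}
  \E[h_i(\ve x)]=0,\qquad|h_i(\ve x)|\le\frac1n,\qquad
  \E[h(\ve x)^2]=N\E[h_1(\ve x)^2]\le\frac1n.
\end{equation}
Moreover $\int h_i\de\mu=0$, so $h_i$ has a potential $\psi_i$, and
$\psi=\sum_i\psi_i$ is the potential of $h$. The pairs $(\psi_i,h_i)$ are
independent and identically distributed. They take finitely many values,
so no question of measurability arises, and $\E[\psi_i]=0$ by linearity.

\subsection*{Estimate of $\E[\|h\nabla\psi\|^2]$}

For almost every $\ve x$, by \eqref{eq:h} and $n\ge1$, Lemma
\ref{lemma:momento} applies to $\ve A_i=\nabla\psi_i(\ve x)$ and
$B_i=h_i(\ve x)$ with $\eta=1/n$. Integrating in $\mu(\de\ve x)$, we obtain
\begin{equation}
  \label{eq:errore}
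  \E[\|h\nabla\psi\|^2]\le\frac4n\,\E[\|\nabla\psi\|^2].
\end{equation}

\subsection*{Estimate of $\E[\|\nabla\psi\|^2]$}

For $j\ge1$ let $c_j=\E[\langle h,e_j\rangle^2]$. By independence, by
$\int e_j\de\mu=0$, and by the Cauchy--Schwarz inequality,
$$c_j=N\E[\langle h_1,e_j\rangle^2]
=\frac1N\sum_k\frac1{p_k}\Big(\int_{Q_k}e_j\de\mu\Big)^2
\le\frac{\|e_j\|^2}N=\frac1N.$$
By Parseval's identity and \eqref{eq:h},
$\sum_jc_j=\E[\|h\|^2]\le1/n\le1$. Since the $\lambda_j$ are
non-decreasing, these two bounds and \eqref{eq:psi} give
\begin{equation}
  \label{eq:energia}
  \E[\|\nabla\psi\|^2]=\sum_{j\ge1}\frac{c_j}{\lambda_j}
  \le\sum_{j=1}^Nc_j\Big(\frac1{\lambda_j}-\frac1{\lambda_N}\Big)
  +\frac1{\lambda_N}\le\frac{S_N}N.
\end{equation}

\vskip.3cm
\begin{proof}[Proof of Theorem \ref{teo:stima}]
  Let $D=\E[W_2^2(\mu^m,\mu)]^{1/2}$. Lemma \ref{lemma:trasporto},
  Minkowski's inequality, \eqref{eq:errore} and \eqref{eq:energia} yield
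  \begin{equation}
    \label{eq:finale}
    D\le\Big(1+\frac4{\sqrt n}\Big)\sqrt{\frac{S_N}N}.
  \end{equation}
  Choose $m=\lfloor N^{1/2}(\log N)^{-1/4}\rfloor$. Then
  $n\ge a\sqrt{\log N}\to\infty$, and by Lemma \ref{lemma:weyl}
  \begin{equation}
    \label{eq:scale}
    D\le(1+o(1))\sqrt{\frac{\log N}{4\pi N}},\qquad\text{while}\qquad
    \frac1m=o\bigg(\sqrt{\frac{\log N}N}\bigg).
  \end{equation}
  By \eqref{eq:celle} we have $\E[W_2^2(X^N,\mu)]^{1/2}\le D+\sqrt2/m$,
  and \eqref{eq:uno} follows.

  We pass to two samples by the independence argument of \cite{AST}, also
  used in \cite{BC}. Let $\nu^m$ be the histogram of the points $\ve y_i$,
  and let $\mathrm{id}+\ve U$ and $\mathrm{id}+\ve V$ be the Brenier maps
  from $\mu$ to $\mu^m$ and to $\nu^m$. Together they define a coupling of
  $\mu^m$ and $\nu^m$. The fields $\ve U$ and $\ve V$ are independent,
  have the same law, and take finitely many values in $L^2(\mu)$. Thus
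  $$\E[W_2^2(\mu^m,\nu^m)]\le\E[\|\ve U-\ve V\|^2]
  =2\E[\|\ve U\|^2]-2\|\E[\ve U]\|^2\le2D^2.$$
  Applying \eqref{eq:celle} to both samples, we get
  $$\E[W_2^2(X^N,Y^N)]^{1/2}\le\sqrt2\,D+2\sqrt2/m.$$
  Together with \eqref{eq:scale} and \eqref{eq:birkhoff}, this proves
  \eqref{eq:due}.
\end{proof}

\begin{remark}
  \label{rem:1d}
  The proof of \eqref{eq:finale} uses neither the dimension nor the shape
  of the cells, but only $Np_k\ge n\ge1$. For instance, for the uniform
  measure on $[0,1]$ we have $\lambda_j=\pi^2j^2$ and $S_N\le1/6$. With
  $\lfloor N^{3/4}\rfloor$ equal intervals, the same argument gives
  $\limsup_N\E[C_N]\le1/3$. This is again sharp, since in that case
  $\E[C_N]=N/(3(N+1))$, as recalled in \cite{AG,BC}.
\end{remark}

\end{document}
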